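# Conditional marginal expected shortfall with a rough threshold: asymptotic normality and the minimax exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conditional marginal expected shortfall is the mean of a risk $Y^{(1)}$, given a covariate $X\in\mathbb R^d$ and given that a second risk $Y^{(2)}$ exceeds a high conditional quantile. We study its estimation from an i.i.d. sample, under a tail moment condition of order above two and with a design density locally bounded away from zero and infinity. We assume that the risk measure at level $u$ follows a power law with $\eta$-Hölder parameters and relative remainder $O(u^\rho)$, and that the conditional tail of $Y^{(2)}$ is $s$-Hölder on the logarithmic scale. This covers the model of Goegebeur, Guillou, Ho and Qin (2021). We first prove their central limit theorem on a strictly larger range of bandwidths. We then construct an asymptotically normal estimator from close pairs of observations and a Padé approximant. For known $\rho$ and $\eta,s\le1$, it attains the rate $n^{-r}$ up to logarithmic factors at polynomially small levels $u\le n^{-r/\rho}$, where
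$$\frac1r=\frac1\rho+\max\Big\{2+\frac d\eta,\ 1+\frac d{2\eta}+\frac d{4s}\Big\}.$$
A lower bound shows that this exponent is optimal over our class of distributions.

## 1 Introduction

The Value-at-Risk and the Conditional Tail Expectation describe one risk in isolation. The Marginal Expected Shortfall (MES) of Acharya et al. (2010) describes how one risk behaves when another is extreme. It is the mean loss $Y^{(1)}$ of an institution when the loss $Y^{(2)}$ of the market exceeds its Value-at-Risk. Cai et al. (2015) estimated it at extreme levels, and Cai and Musta (2020) treated asymptotically independent risks.

Suppose that a covariate $X\in\mathbb R^d$ with density $f_X$ is also observed. Let $\overline F_j(\cdot|x)$ be the survival function of $Y^{(j)}$ given $X=x$, and put $V:=\overline F_2(Y^{(2)}|X)$. When $\overline F_2(\cdot|x)$ is continuous, $V\le u$ means that $Y^{(2)}$ reaches its conditional $(1-u)$-quantile. We call this quantile the threshold. The conditional MES is
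$$\theta_u(x):=\mathbb E\big[Y^{(1)}\mid V\le u,\ X=x\big],$$
and we want to estimate it at a fixed point $x_0$ for small $u$.

Goegebeur et al. (2021, Theorem 2.3) proved the asymptotic normality of a kernel estimator of $\theta_{k/n}(x_0)$ for positive risks with Pareto-type tails. Their bandwidth is constrained by fractions of the Hölder exponents of $f_X$ and of both conditional margins. Goegebeur et al. (2023a) extrapolated this estimator beyond the range of the data, and Goegebeur et al. (2023b) considered marginal excess moments. At fixed levels, Dimitriadis and Hoga (2025) studied parametric MES regression, and Olma (2021) reduced the effect of an estimated threshold in the case $Y^{(1)}=Y^{(2)}$.

The function $\theta_u$ does not change if $Y^{(2)}$ is multiplied by a positive function of $X$. The threshold can therefore be much rougher than the target. To our knowledge, the cost of this roughness for the conditional MES has not been determined. Write $\eta$ for the smoothness of the target and $s$ for that of the tail of $Y^{(2)}$. Under the power law, moment and design assumptions of Section 2, we obtain three results.

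- The kernel estimator is asymptotically normal on the range of bandwidths that corresponds to smoothness $\eta\wedge2s$. This is more than twice the smoothness exponent of the earlier theorem, and $2s$ cannot be increased. The risk $Y^{(1)}$ may be real-valued, and $Y^{(2)}$ need not be heavy-tailed.
- A new estimator has a Gaussian limit at the same rate $\sqrt{kh^d}$, with no larger variance, on a wider range of bandwidths $h$ when $2s<\eta$. It remains asymptotically normal when a quadratic term dominates its fluctuations.
- For $\eta,s\le1$ and suitable tuning, the new estimator is minimax up to logarithmic factors. The roughness of the threshold leaves the exponent of the rate unchanged if and only if $s\ge d\eta/(4\eta+2d)$.

An elbow of this form was found by Shen et al. (2020) for variance functions and by Kennedy et al. (2024) for conditional treatment effects. We borrow from that literature the use of close pairs and of localized mixtures; see also Bickel and Ritov (1988) and Robins et al. (2008). In our problem the nuisance enters through an unknown fractional power. For small $s$, a second order Taylor expansion leaves too large a remainder. The classical remedy is to estimate a cubic functional (Kerkyacharian and Picard 1996). We use a rational approximation instead, which cancels the cubic term with pairs only and needs no smoothness of $f_X$.

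Section 2 contains the estimators and the main results. Section 3 compares them with the earlier theorem, and Section 4 lists limitations and open questions. The proofs are collected in Section 5.

## 2 Estimators and asymptotic properties

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ whose unit ball has volume $|B|$, and let $\Omega$ be a closed ball centered at $x_0$. Fix $\eta,s,\rho>0$, $q\in(2,3]$, $u_0\in(0,1/e]$ and $M\ge1$.

**Assumption ($\mathcal X$)** *We have $M^{-1}\le f_X\le M$ on $\Omega$.*

**Assumption ($\mathcal T$)** *For $x\in\Omega$, the function $\overline F_2(\cdot|x)$ is continuous and positive. For $x,z\in\Omega$ and all $y$ with $\overline F_2(y|x)\le u_0$,*
$$|\ln\overline F_2(y|z)-\ln\overline F_2(y|x)|\le M\|x-z\|^s\,|\ln\overline F_2(y|x)|.$$

**Assumption ($\mathcal M$)** *There are functions $A:\Omega\to(0,\infty)$ and $\gamma:\Omega\to(0,1/2)$ with $|\ln A(x)-\ln A(z)|+|\gamma(x)-\gamma(z)|\le M\|x-z\|^\eta$ such that, for $x\in\Omega$ and $u\le u_0$, we have $\theta_u(x)>0$ and*
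$$\Big|\ln\frac{\theta_u(x)}{A(x)u^{-\gamma(x)}}\Big|\le Mu^\rho,\qquad \mathbb E\big[|Y^{(1)}|^q\mid V\le u,X=x\big]\le M\theta_u(x)^q.$$

We denote by $\mathcal P$ the class of distributions satisfying these three assumptions. The next assumption serves only to identify asymptotic variances.

**Assumption ($\mathcal V$)** *As $(u,x)\to(0,x_0)$, the ratio $\mathbb E[(Y^{(1)})^2\mid V\le u,X=x]/\theta_u(x)^2$ has a limit $\kappa\ge1$.*

For comparison, we recall the model of Goegebeur et al. (2021, Theorem 2.3). Both risks are positive, and for $j=1,2$,
$$\overline F_j(y|x)=A_j(x)y^{-1/\gamma_j(x)}\Big\{1+\frac{B_j(x)}{\gamma_j(x)}E_j(y|x)\Big\},\qquad E_j(y|x):=\exp\int_1^y\frac{\varepsilon_j(u|x)}u\,du.$$
Here $A_j,\gamma_j>0$, and $\varepsilon_j(\cdot|x)$ is continuous with limit $-\beta_j(x)<0$. The functions $f_X,A_j,\gamma_j,B_j$ and, uniformly in $u\ge1$, $\varepsilon_j(u|\cdot)$ are Hölder near $x_0$, with exponents $\eta_{f_X},\eta_{A_j},\dots$. Moreover $f_X(x_0)>0$ and $\gamma_1(x_0)<1/2$. Finally, put
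$$R_t(y_1,y_2|x):=t\,\mathbb P\big(\overline F_1(Y^{(1)}|x)\le y_1/t,\ V\le y_2/t\mid X=x\big).$$
The tail copula $R:=\lim_{t\to\infty}R_t(\cdot,\cdot|x_0)$ is not identically zero. For some $\beta>\gamma_1(x_0)$ and $\tau<0$, for large $t$ and for $x$ near $x_0$,
$$|R_t(y_1,y_2|x)-R(y_1,y_2)|\le Ct^\tau(y_1^\beta\wedge1),\qquad y_1>0,\ \tfrac12\le y_2\le2.\tag{2.1}$$

**Proposition 2.1.** *In this model, ($\mathcal X$), ($\mathcal T$), ($\mathcal M$) and ($\mathcal V$) hold for suitable $\Omega,q,u_0,M$, with $\gamma(\cdot)=\gamma_1(\cdot)$,*
$$\eta=\eta_{A_1}\wedge\eta_{\gamma_1},\qquad s=\eta_{A_2}\wedge\eta_{\gamma_2}\wedge\eta_{B_2}\wedge\eta_{\varepsilon_2},$$
*and any $\rho<\min\{\gamma_1(x_0)\beta_1(x_0),\gamma_1(x_0),-\tau\}$. We have $\kappa=\Lambda(2\gamma_1(x_0))/\Lambda(\gamma_1(x_0))^2$, where $\Lambda(c):=c\int_0^\infty R(w,1)w^{-c-1}dw$.*

Let $(Y_i^{(1)},Y_i^{(2)},X_i)$, $i\le n$, be an i.i.d. sample. Consider sequences $k\to\infty$ and $h\to0$ with $p:=k/n\to0$. We write
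$$\gamma:=\gamma(x_0),\qquad\lambda:=1-\gamma,\qquad L:=\ln n,\qquad\omega_n:=p^\rho+h^\eta L.$$
If $\omega_n\to0$, then ($\mathcal M$) gives
$$v\,\theta_{vp}(x)=\theta_p(x_0)\{v^\lambda+O(\omega_n)\},\qquad x\in B(x_0,h),\ \tfrac12\le v\le2.\tag{2.2}$$
Theorems 2.1 and 2.2 use ($\mathcal M$) and ($\mathcal V$) only at these points and levels. For this reason they also apply when (2.1) is required only for $t=n/k$ and $x\in B(x_0,h)$.

Let $K$ be a bounded density supported in the unit ball, and let $w_i\propto K((x_0-X_i)/h)$ with $\sum_iw_i=1$. The estimator of Goegebeur et al. (2021) is
$$\overline\theta_n:=\frac1p\sum_{i=1}^nw_iY_i^{(1)}\mathbb 1_{\{Y_i^{(2)}\ge\widehat U\}},\qquad \widehat U:=\inf\Big\{y:\sum_{i=1}^nw_i\mathbb 1_{\{Y_i^{(2)}>y\}}\le p\Big\}.$$

**Theorem 2.1.** *Assume ($\mathcal X$), ($\mathcal T$), ($\mathcal M$), ($\mathcal V$), and that $f_X$ is continuous at $x_0$. If $kh^d\to\infty$ and $\sqrt{kh^d}\,(\omega_n+h^{2s}L^2)\to0$, then*
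$$\sqrt{kh^d}\Big(\frac{\overline\theta_n}{\theta_p(x_0)}-1\Big)\rightsquigarrow\mathcal N\Big(0,\frac{\|K\|_2^2}{f_X(x_0)}(\kappa-1+\gamma^2)\Big).\tag{2.3}$$
*The exponent $2s$ is sharp for $s\le1$. There is a distribution, satisfying the assumptions for all $\eta$ and $\rho$, under which the left-hand side tends to $-\infty$ in probability whenever $h^sL\to0$ and $\sqrt{kh^d}\,h^{2s}\to\infty$.*

By Proposition 2.1, the variance in (2.3) agrees with formula (2.5) of Goegebeur et al. (2021).

To remove the bias of order $h^{2s}$ we need another estimator. Suppose that an approximate threshold is exceeded at $x$ with probability $p(1+e)$. By (2.2), $Y^{(1)}/p$ times the exceedance indicator has mean close to $\theta_p(x_0)(1+e)^\lambda$. Define
$$c_1(t):=\frac{1+t}3,\qquad c_2(t):=\frac{4-2t}3,\qquad c_3(t):=\frac{(1-t)(2-t)}6,$$
and $c_j:=c_j(\gamma)$. Comparing coefficients in the binomial series gives the Padé identity
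$$(1+e)^\lambda(1+c_1e)=1+c_2e+c_3e^2+O(e^4).\tag{2.4}$$
Each displayed term has at most two factors that involve $e$, so it can be estimated from two neighboring observations. This leads to the following construction.

*Pilot thresholds.* Take two nested grids of cubes with sides $b$ and $g$, where $g/b$ is an integer. Put $\ell:=3/2$, $p_1:=p$ and $p_2:=\ell p$. Reserve the first $\lfloor n/L\rfloor$ observations as a pilot sample. On a $g$-cube containing $n'$ pilot covariates, let $\widehat y_l(\cdot)$ be the $\lceil n'p_l\rceil$-th largest of the corresponding values of $Y^{(2)}$, for $l=1,2$. For the remaining observations, put
$$\xi_{i,l}:=p_l^{-1}\mathbb 1_{\{Y_i^{(2)}>\widehat y_l(X_i)\}}-1,\qquad Z_{i,l}:=Y_i^{(1)}(1+\xi_{i,l}).$$

*Averages over close pairs.* Each $b$-cube contained in $B(x_0,h)$ determines the set $I$ of non-pilot indices whose covariates fall in it. Let $\mathcal I$ be the collection of these sets with $|I|\ge2$, and put
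$$N:=\sum_{I\in\mathcal I}|I|,\qquad D:=\sum_{I\in\mathcal I}\frac{|I|}{|I|-1},\qquad \mathbb U[a_{ij}]:=\frac1N\sum_{I\in\mathcal I}\frac1{|I|-1}\sum_{i,j\in I,\ i\ne j}a_{ij}.$$

*The estimators.* For $t\in[-1,1]$, let
$$\widehat\vartheta_l(t):=\frac{\mathbb U[Z_{i,l}\{1+c_1(t)\xi_{j,l}\}]}{\mathbb U[1+c_2(t)\xi_{i,l}+c_3(t)\xi_{i,l}\xi_{j,l}]},\qquad \Psi(t):=\frac{\ln\{\widehat\vartheta_1(t)/\widehat\vartheta_2(t)\}}{\ln\ell}.$$
Let $\widehat\gamma$ be the fixed point of $\Psi$ in $[-1,1]$, and set
$$\widehat\theta_u:=\widehat\vartheta_1(\widehat\gamma)\,(p/u)^{\widehat\gamma}.$$
The last factor is the extrapolation of Weissman (1978). With probability tending to one, these quantities are well defined, $\widehat\theta_u>0$, and $\Psi$ is a contraction of $[-1,1]$. Otherwise we set $\widehat\gamma=0$ and $\widehat\theta_u=1$.

The pilot error, the bias and the standard deviation are governed respectively by
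$$\delta_n:=L\{g^s+(kg^d)^{-1/2}\},\qquad\mathcal B_n:=\omega_n+b^{2s}L^2+\delta_n^4,\qquad v_n:=\Big(\frac1{kh^d}+\frac1{k^2h^db^d}\Big)^{1/2}.$$
To state the variances, define
$$S_1(z):=z(\kappa-1)+\gamma(z-\lambda),\qquad S_2(z):=c_1^2z(\kappa-1)+2(c_1-c_3)(c_1z-c_3),$$
$$\sigma_j^2:=S_j(1),\qquad\widetilde\sigma_j^2:=\frac{(1+\ell^{-j})S_j(1)-2\ell^{-j}S_j(\ell^\gamma)}{(\ln\ell)^2},\qquad\Sigma_n^2:=\frac{\sigma_1^2}{Np}+\frac{\sigma_2^2D}{(Np)^2}.$$
Let $\widetilde\Sigma_n^2$ be defined as $\Sigma_n^2$ with $\widetilde\sigma_j$ in place of $\sigma_j$.

**Theorem 2.2.** *Assume ($\mathcal X$), ($\mathcal T$) and ($\mathcal M$), and let $b/h\to0$, $v_n\to0$ and $\mathcal B_n\to0$.*

*(i) Uniformly over $\mathcal P$,*
$$|\widehat\theta_p/\theta_p(x_0)-1|+|\widehat\gamma-\gamma|=O_{\mathbb P}(v_n+\mathcal B_n).$$

*(ii) If also ($\mathcal V$) holds and $\mathcal B_n=o(v_n)$, then $\Sigma_n\asymp\widetilde\Sigma_n\asymp v_n$ with probability tending to one, and*
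$$\Sigma_n^{-1}\Big(\frac{\widehat\theta_p}{\theta_p(x_0)}-1\Big)\rightsquigarrow\mathcal N(0,1),\qquad\widetilde\Sigma_n^{-1}(\widehat\gamma-\gamma)\rightsquigarrow\mathcal N(0,1).$$
*In $\Sigma_n$ and $\widetilde\Sigma_n$ one may replace $\gamma$ by $\widehat\gamma$ and $\kappa$ by $\widehat\kappa:=p\,\mathbb U[Z_{i,1}^2]/\widehat\theta_p^{\,2}$.*

*(iii) If, in addition to the conditions of (ii), $kb^d\to\infty$ and $f_X$ is continuous at $x_0$, then*
$$\sqrt{kh^d}\Big(\frac{\widehat\theta_p}{\theta_p(x_0)}-1\Big)\rightsquigarrow\mathcal N\Big(0,\frac{\kappa-1+\gamma^2}{|B|f_X(x_0)}\Big).$$

The Cauchy–Schwarz inequality gives $1/|B|\le\|K\|_2^2$, so the last variance is at most the one in (2.3). For other levels $u\le u_0$, Assumption ($\mathcal M$) gives
$$\ln\frac{\widehat\theta_u}{\theta_u(x_0)}=\ln\frac{\widehat\theta_p}{\theta_p(x_0)}+(\widehat\gamma-\gamma)\ln\frac pu+O(p^\rho+u^\rho).\tag{2.5}$$
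Thus, under the conditions of (ii) and for any $u_n=o(p)$,
$$\frac{\ln\{\widehat\theta_{u_n}/\theta_{u_n}(x_0)\}}{\widetilde\Sigma_n\ln(p/u_n)}\rightsquigarrow\mathcal N(0,1).$$

Our main result states that these limit theorems reach the best possible exponent. Put
$$\frac1r:=\frac1\rho+\max\Big\{2+\frac d\eta,\ 1+\frac d{2\eta}+\frac d{4s}\Big\},\qquad s_*:=\frac{d\eta}{4\eta+2d}.$$
The first term attains the maximum exactly when $s\ge s_*$.

**Theorem 2.3.** *Let $\eta,s\in(0,1]$ and $\rho>0$, and let $u_n\to0$ with $\ln(1/u_n)=O(\ln n)$.*

*(i) One can choose $k,h,b,g$, depending only on $n,d,\eta,s,\rho$, such that $b/h\to0$, $\mathcal B_n=o(v_n)$ and $v_n=O(n^{-r}L^C)$ for a constant $C$. With this choice, uniformly over $\mathcal P$,*
$$\frac{\widehat\theta_{u_n}}{\theta_{u_n}(x_0)}-1=O_{\mathbb P}\big(n^{-r}L^{C+1}+u_n^\rho\big).$$

*(ii) If $M$ is large enough, there is $c>0$ such that, for all large $n$ and every estimator $\widetilde\theta$,*
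$$\sup_{P\in\mathcal P}P\Big(\Big|\frac{\widetilde\theta}{\theta_{u_n}(x_0)}-1\Big|\ge c\,(n^{-r}+u_n^\rho)\Big)\ge\frac14.$$

For $u_n\le n^{-r/\rho}$, the proof of (ii) uses a uniform design and one fixed distribution for $Y^{(1)}$ given $X$. Knowing $f_X$ and $\overline F_1$ therefore does not improve the exponent. At larger levels the term $u_n^\rho$ dominates, because ($\mathcal M$) does not require the remainder to be regular in $x$.

## 3 Comparison with the earlier theorem

Consider the model of Proposition 2.1, and let $k$ and $h$ be regularly varying in $n$ with indices $\alpha\in(0,1)$ and $-\Delta$. All parameters are evaluated at $x_0$. The condition of Goegebeur et al. (2021, Theorem 2.3) can be written as
$$\max\Big\{\frac\alpha{d+2\eta'},\ \frac{\alpha-2(1-\alpha)\rho'}d\Big\}<\Delta<\frac\alpha d,\tag{3.1}$$
with
$$\eta'=\min\{\gamma\eta,\ (1-\gamma)(s\wedge\eta_{f_X})\},\qquad\rho'=\min\Big\{\frac{\gamma^2\beta_1}{1+\gamma\beta_1},\ \gamma,\ \beta_2\gamma_2,\ -\tau\Big\}.$$
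Theorem 2.1 gives the same conclusion under (3.1) with
$$\eta'=\eta\wedge2s,\qquad\rho'=\min\{\gamma\beta_1,\gamma,-\tau\}.$$

In Theorem 2.2(iii), take $b=(L/k)^{1/d}$ and $g\sim k^{-2/(3d)}$. Neither choice involves $s$. The theorem then applies under (3.1) with the latter $\rho'$ and with $\eta'=\eta$, provided that $\Delta>\alpha(d-4s)/d^2$. This extra condition is redundant when $s\ge s_*$.

The supremum of the rate exponents $(\alpha-d\Delta)/2$ allowed by (3.1) is $(1/\rho'+2+d/\eta')^{-1}$. For example, take $d=1$, $\gamma=1/4$ and $\eta=\eta_{f_X}=\beta_1=\beta_2\gamma_2=-\tau=1$. The suprema of the exponents given by the three results are as follows.

| $s$ | Goegebeur et al. (2021) | Theorem 2.1 | Theorem 2.3(i) |
|---|---|---|---|
| $1$ | $1/26$ | $1/7$ | $1/7$ |
| $1/6$ | $1/30$ | $1/9$ | $1/7$ |
| $1/18$ | $1/46$ | $1/15$ | $1/10$ |

Our assumptions also cover distributions outside the earlier model. Let $X$, $V$ and $G$ be independent, with $X$ satisfying ($\mathcal X$), $V$ uniform and $G$ standard normal. Put
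$$Y^{(1)}=V^{-\gamma(X)}\{m(X)+G\},\qquad Y^{(2)}=-\sigma(X)\ln V.$$
Suppose that $m>0$ and $\gamma\in(0,1/2)$ are $\eta$-Hölder, and that $\sigma>0$ is $s$-Hölder. Then $\theta_u(x)=m(x)u^{-\gamma(x)}/(1-\gamma(x))$, and all four assumptions hold. Here $Y^{(1)}$ takes both signs and $Y^{(2)}$ is light-tailed.

## 4 Closing remarks

The following limitations remain.

- We keep the restriction $\gamma<1/2$. The moment condition in ($\mathcal M$) is also designed for asymptotically dependent risks and may fail without asymptotic dependence.
- The upper and lower bounds differ by a power of $\ln n$. They refer to the class $\mathcal P$, and smaller models may allow faster rates.
- The optimal tuning uses $\eta$, $s$ and $\rho$. We have not studied data-driven tuning or finite sample performance.

## 5 Appendix

Constants $c,C>0$ may change from line to line. Lemmas 5.2 and 5.3 are stated under the standing conditions of Theorem 2.2, and their bounds are uniform over $\mathcal P$. The three lemmas are proved in Section 5.5.

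**Lemma 5.1.** *Assume ($\mathcal T$). Let $\Omega_n\subset\Omega$ have diameter $a_n$, with $a_n^sL\to0$. Let $\nu$ be a probability measure on $\Omega_n$, and let $y$ satisfy $\bar u:=\int\overline F_2(y|x)\nu(dx)\in[p/2,2p]$. Then, uniformly in $\nu$, $y$ and $x,z\in\Omega_n$,*
$$\overline F_2(y|x)=\bar u\{1+O(a_n^sL)\},\qquad|\overline F_2(y|x)-\overline F_2(y|z)|\le Cp\|x-z\|^sL.$$

**Lemma 5.2.** *Put $e_{i,l}:=\overline F_2(\widehat y_l(X_i)|X_i)/p_l-1$. With probability tending to one, for $l=1,2$, all $I\in\mathcal I$ and all $i,j\in I$,*
$$|e_{i,l}|\le C\delta_n,\qquad|e_{i,l}-e_{j,l}|\le Cb^sL.$$

**Lemma 5.3.** *Put $\mu:=nb^d$, $\bar\mu:=\mu\vee1$ and $J:=(h/b)^d(\mu\wedge1)^2$. Then $J\to\infty$, and $\sum_{I\in\mathcal I}|I|^t=O_{\mathbb P}(J\bar\mu^t)$ for each $t\in[-1,2]$. With probability tending to one,*
$$N\asymp J\bar\mu,\qquad D\asymp J,\qquad\frac D{(Np)^2}\asymp\frac1{k^2h^db^d},\qquad\frac1{Np}+\frac D{(Np)^2}\asymp v_n^2.$$
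*If $\mu\to\infty$ and $f_X$ is continuous at $x_0$, then $N/(nh^d)\to|B|f_X(x_0)$ in probability.*

We often use the fact that, given $X=x$, the events $\{Y^{(2)}>y\}$, $\{Y^{(2)}\ge y\}$ and $\{V\le\overline F_2(y|x)\}$ coincide almost surely.

### 5.1 Proof of Proposition 2.1

We shrink $\Omega$ whenever needed. Assumption ($\mathcal X$) follows from continuity. By the uniform Hölder condition on $\varepsilon_j$, for any fixed $0<\beta_j'<\beta_j(x_0)$ we have $E_j(y|x)\le Cy^{-\beta_j'}$ for $y\ge1$ and $x\in\Omega$. Hence
$$|E_2(y|x)-E_2(y|z)|\le Cy^{-\beta_2'}\|x-z\|^s\ln y.$$
For $y$ above some $y_0$ it follows that
$$|\ln\overline F_2(y|x)-\ln\overline F_2(y|z)|\le C\|x-z\|^s\ln y\le C\|x-z\|^s|\ln\overline F_2(y|x)|.$$
Taking $u_0<\inf_\Omega\overline F_2(y_0|\cdot)$ proves ($\mathcal T$).

Choose $\beta_1'<1\wedge\beta_1(x_0)$ and $q\in(2,3]$ such that $\gamma_1\beta_1'>\rho$, $q\gamma_1<1$ and $\gamma_1<\beta$ on $\Omega$. For $z>0$ put
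$$a:=\{A_1(x)t\}^{\gamma_1(x)},\qquad w:=t\overline F_1(az|x),\qquad w_0:=z^{-1/\gamma_1(x)}.$$
For $v\in[1/2,2]$ and $j\in\{1,2,q\}$,
$$v\,\mathbb E\big[(Y^{(1)})^j\mid V\le v/t,X=x\big]=a^j\int_0^\infty R_t(w,v|x)\,d(z^j).\tag{5.1}$$
We have $w\le Cw_0$ and $|w/w_0-1|\le C(az)^{-\beta_1'}$. For $az\ge1$ this follows from the form of $\overline F_1$. For $az<1$ it follows from $w\le t\le Cw_0$. Since $R_t(w,v|x)\le w\wedge v$, the right-hand side of (5.1) is $O(a^q)$ when $j=q$.

The function $R$ is homogeneous of order one and nondecreasing in each argument. Therefore $R(w,v)/w$ is nonincreasing in $w$, and $|R(w,v)-R(w_0,v)|\le R(w_0,v)|w/w_0-1|$. Together with (2.1), this gives
$$|R_t(w,v|x)-R(w_0,v)|\le Ct^\tau(w_0^\beta\wedge1)+C(az)^{-\beta_1'}(w_0\wedge1).$$
The integral of this bound with respect to $dz$ is $O(t^{-\rho})$. The left-hand side is also at most $C(w_0\wedge1)$. Its integral with respect to $d(z^2)$ thus tends to zero, uniformly in $x$ and $v$, by dominated convergence. Finally, homogeneity gives
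$$\int_0^\infty R(w_0,v)\,d(z^j)=v^{1-j\gamma_1(x)}\Lambda(j\gamma_1(x)),$$
and $\Lambda$ is positive and smooth on $(0,1)$. Substitution in (5.1) proves ($\mathcal M$) with $A=A_1^{\gamma_1}\Lambda(\gamma_1)$, and also ($\mathcal V$). At the point $x$ and the level $v/t$, we have used (2.1) only for that $x$ and that $t$. ∎

### 5.2 Proof of Theorem 2.1

Put $\varsigma:=(kh^d)^{-1/2}$ and $\theta:=\theta_p(x_0)$. Chebyshev's inequality, applied to the kernel sums, gives
$$p^{-1}\sum_iw_i^2=\varsigma^2\{\|K\|_2^2/f_X(x_0)+o_{\mathbb P}(1)\},\qquad\max_iw_i/p=O_{\mathbb P}(\varsigma^2).$$
We now condition on the covariates and consider only indices with $w_i>0$. Define
$$S_n(y):=\frac1{p\theta}\sum_iw_iY_i^{(1)}\mathbb 1_{\{Y_i^{(2)}\ge y\}},\qquad T_n(y):=\frac1p\sum_iw_i\mathbb 1_{\{Y_i^{(2)}\ge y\}},$$
and $e_i(y):=\overline F_2(y|X_i)/p-1$. Choose $y_-<y_+$ such that $\mathbb ET_n(y_\mp)=1\pm\varsigma^{2/3}$. By Lemma 5.1,
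$$\max_i\sup_{y_-\le y\le y_+}|e_i(y)|=O(\varsigma^{2/3}+h^sL)=o(1).\tag{5.2}$$

The variables $T_n(y_\pm)$ have variance $O_{\mathbb P}(\varsigma^2)$. Hence $T_n(y_-)>1>T_n(y_+)$ with probability tending to one, and then $\widehat U\in[y_-,y_+]$. There are almost surely no ties, so $0\le T_n(\widehat U)-1\le\max_iw_i/p$.

Let $\Gamma$ be the centered version of the process $S_n-\lambda T_n$. By (2.2), uniformly on $[y_-,y_+]$,
$$S_n(y)-1=\lambda\{T_n(y)-1\}+\Gamma(y)+\sum_iw_i\big\{(1+e_i(y))^\lambda-1-\lambda e_i(y)\big\}+O(\omega_n).\tag{5.3}$$

Put $\zeta_i:=w_i(Y_i^{(1)}/\theta-\lambda)/p$. After symmetrization and ordering by $Y_i^{(2)}$, the increments of $\Gamma$ are partial sums of a Rademacher series. Doob's inequality gives
$$\mathbb E\sup_{y_-\le y\le y_+}|\Gamma(y)-\Gamma(y_+)|^2\le16\sum_i\mathbb E\,\zeta_i^2\mathbb 1_{\{y_-\le Y_i^{(2)}<y_+\}}.$$
By (5.2), the events on the right have probability $o(p)$, uniformly in $i$. Hölder's inequality and ($\mathcal M$) bound the $i$-th term by $w_i^2p^{-2}(Cp)^{2/q}o(p)^{1-2/q}$. Therefore $\Gamma(\widehat U)=\Gamma(y_+)+o_{\mathbb P}(\varsigma)$.

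By ($\mathcal V$),
$$\operatorname{Var}\Gamma(y_+)=\{\kappa-2\lambda+\lambda^2+o(1)\}\,p^{-1}\sum_iw_i^2,$$
and $\kappa-2\lambda+\lambda^2=\kappa-1+\gamma^2>0$. The absolute $q$-th moments of the summands of $\Gamma(y_+)$ add up to at most $C\sum_iw_i^qp^{1-q}=O_{\mathbb P}(\varsigma^{2q-2})=o_{\mathbb P}(\varsigma^q)$. By Lyapunov's theorem, $\Gamma(y_+)/\varsigma$ has the limit in (2.3).

The sum in (5.3) is $O(\varsigma^{4/3}+h^{2s}L^2)=o(\varsigma)$. Since $S_n(\widehat U)=\overline\theta_n/\theta$, this proves (2.3).

For sharpness, let $X$ be uniform on $\Omega$ and let $V$ be uniform and independent of $X$. Put $Y^{(1)}=V^{-1/4}$ and $Y^{(2)}=(1+\|X-x_0\|^s)/V$. The assumptions hold, and (2.2) and (5.3) hold without the remainder $O(\omega_n)$. On $[y_-,y_+]$ we have $1+e_i(y)=(1+\|X_i-x_0\|^s)/(py)$, with $py\to1$.

The sum $\sum_iw_ie_i(y)^2$ is at least the weighted variance of the $e_i(y)$. That variance is $h^{2s}\{\operatorname{Var}\|U\|^s+o_{\mathbb P}(1)\}$, where $U$ has density $K$. By strict concavity, the sum in (5.3) is at most $-ch^{2s}$ with probability tending to one. The other terms are still $O_{\mathbb P}(\varsigma)$ at $y=\widehat U$, and the claim follows. ∎

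### 5.3 Proof of Theorem 2.2

We condition on the pilot sample and on all covariates, and work on the events of Lemmas 5.2 and 5.3. Put $\vartheta_l:=\theta_p(x_0)(p_l/p)^{-\gamma}$, $Q_{i,l}:=Z_{i,l}/\vartheta_l$ and
$$\Phi_l:=\mathbb U\big[Q_{i,l}(1+c_1\xi_{j,l})-1-c_2\xi_{i,l}-c_3\xi_{i,l}\xi_{j,l}\big].$$
We omit $l$ when it is fixed. By (2.2) and ($\mathcal M$),
$$\mathbb E\xi_i=e_i,\qquad\mathbb EQ_i=(1+e_i)^\lambda+O(\omega_n),\qquad\mathbb E|Q_i|^t+\mathbb E|\xi_i|^t\le Cp^{1-t}\quad(t=2,q).\tag{5.4}$$

*Bias.* The weights of $\mathbb U$ are symmetric in $i$ and $j$. Hence, for any arrays $(a_i)$ and $(a_i')$,
$$\mathbb U[a_ia_j']=\mathbb U[a_ia_i']-\tfrac12\mathbb U[(a_i-a_j)(a_i'-a_j')].$$
Apply this to $(1+e_i)^\lambda e_j$ and to $e_ie_j$. Lemma 5.2 and (2.4) give
$$\mathbb E\Phi_l=\mathbb U\big[(1+e_i)^\lambda(1+c_1e_i)-1-c_2e_i-c_3e_i^2\big]+O(\omega_n+b^{2s}L^2)=O(\mathcal B_n).\tag{5.5}$$

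*Variance.* Let a bar denote centering. Expanding the products and using $c_2-c_1=\lambda$, we obtain
$$N(\Phi_l-\mathbb E\Phi_l)=\sum_{I\in\mathcal I}(\Phi_I'+\Phi_I''),\tag{5.6}$$
where
$$\Phi_I':=\sum_{i\in I}\big\{(1+o(1))\bar Q_i-(\lambda+o(1))\bar\xi_i\big\},\qquad\Phi_I'':=\frac1{|I|-1}\sum_{i,j\in I,\ i\ne j}(c_1\bar Q_i-c_3\bar\xi_i)\bar\xi_j.$$
The $o(1)$ terms are conditionally nonrandom and uniform in $i$. Different sets $I$ contribute independent terms, and $\Phi_I'$ and $\Phi_I''$ are uncorrelated. By (5.4), their variances are $O(|I|/p)$ and $O(p^{-2})$. Lemma 5.3 gives $\operatorname{Var}\Phi_l=O(v_n^2)$, and hence $\Phi_l=O_{\mathbb P}(v_n+\mathcal B_n)$.

*The fixed point.* The same expansion shows that
$$\mathbb U[Q_i]-1,\qquad\mathbb U[Q_i\xi_j],\qquad\mathbb U[\xi_i],\qquad\mathbb U[\xi_i\xi_j]$$
have variances $O(v_n^2)$. Their means are $O(\delta_n+\omega_n)$. Therefore $\ln\{\widehat\vartheta_l(t)/\vartheta_l\}$ and its derivative in $t$ are $o_{\mathbb P}(1)$, uniformly on $[-1,1]$.

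Since $\vartheta_1/\vartheta_2=\ell^\gamma$, both $\Psi-\gamma$ and $\Psi'$ are uniformly $o_{\mathbb P}(1)$. Thus, with probability tending to one, $\Psi$ is a contraction of $[-1,1]$ into itself, and $\widehat\gamma-\gamma=\{\Psi(\gamma)-\gamma\}\{1+o_{\mathbb P}(1)\}$. Also $\widehat\vartheta_l(\gamma)/\vartheta_l-1=\Phi_l\{1+o_{\mathbb P}(1)\}$. It follows that
$$\widehat\gamma-\gamma=\frac{\Phi_1-\Phi_2}{\ln\ell}+o_{\mathbb P}(v_n+\mathcal B_n),\qquad\frac{\widehat\theta_p}{\theta_p(x_0)}-1=\Phi_1+o_{\mathbb P}(v_n+\mathcal B_n).\tag{5.7}$$
All constants so far depend only on the parameters of $\mathcal P$. This proves (i).

*Asymptotic covariances.* Let $l\le l'$ and $z:=(p_{l'}/p_l)^\gamma$. By Lemma 5.2, the exceedance event of level $l$ is contained in that of level $l'$. Hence ($\mathcal V$) and (5.4) give, uniformly in $i$,
$$p_{l'}\begin{pmatrix}\mathbb E\bar Q_{i,l}\bar Q_{i,l'}&\mathbb E\bar Q_{i,l}\bar\xi_{i,l'}\\ \mathbb E\bar\xi_{i,l}\bar Q_{i,l'}&\mathbb E\bar\xi_{i,l}\bar\xi_{i,l'}\end{pmatrix}\longrightarrow\begin{pmatrix}\kappa z&1\\ z&1\end{pmatrix}.$$
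In the quadratic parts of (5.6), the term with indices $(i,j)$ is correlated only with the terms with indices $(i,j)$ and $(j,i)$. Linear and quadratic parts are uncorrelated across levels as well. Consequently,
$$\operatorname{Cov}(\Phi_l,\Phi_{l'})=\frac{S_1(z)+o(1)}{Np_{l'}}+\frac{D\{S_2(z)+o(1)\}}{(Np_{l'})^2}.$$

We have $\sigma_1,\sigma_2>0$, because $\kappa\ge1$, $\gamma>0$ and $c_1-c_3=\gamma(5-\gamma)/6$. Apply the Cauchy–Schwarz inequality separately to the linear and to the quadratic parts. This yields $|S_j(\ell^\gamma)|\le\ell^{j/2}\sigma_j^2$, and so $\widetilde\sigma_j\ln\ell\ge(1-\ell^{-j/2})\sigma_j>0$. The variances of $\Phi_1$ and $(\Phi_1-\Phi_2)/\ln\ell$ are thus equivalent to $\Sigma_n^2$ and $\widetilde\Sigma_n^2$, and both are of exact order $v_n^2$.

*Lyapunov's condition.* Rosenthal's inequality states that, for independent centered variables $W_i$,
$$\mathbb E\Big|\sum W_i\Big|^q\le C\Big\{\Big(\sum\mathbb EW_i^2\Big)^{q/2}+\sum\mathbb E|W_i|^q\Big\}.$$
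With $m:=|I|$, it gives $\mathbb E|\Phi_I'|^q\le C\{(m/p)^{q/2}+mp^{1-q}\}$.

A sum $\sum_{i\ne j}a_ia_j'$ over $I$ is four times the average, over all subsets $I_0\subset I$, of $\sum_{i\in I_0}a_i\sum_{j\in I\setminus I_0}a_j'$. In $\Phi_I''$ these two factors are independent. The inequalities of Jensen and Rosenthal then give
$$\mathbb E|\Phi_I''|^q\le Cm^{-q}\{(m/p)^{q/2}+mp^{1-q}\}^2\le Cp^{-q}\{1+(mp)^{2-q}\}.$$
We now use Lemma 5.3 and the identity $J\bar\mu^2p^2=k^2h^db^d$ to get
$$\frac{\sum_I\mathbb E|\Phi_I'|^q}{(N/p)^{q/2}}+\frac{\sum_I\mathbb E|\Phi_I''|^q}{(D/p^2)^{q/2}}=O_{\mathbb P}\big(J^{1-q/2}+(Np)^{1-q/2}+(k^2h^db^d)^{1-q/2}\big)=o_{\mathbb P}(1).$$
Lyapunov's theorem therefore applies conditionally to $\Phi_1$ and to $\Phi_1-\Phi_2$. With (5.5) and (5.7), and after integrating out the conditioning, this gives the two limits in (ii).

Next, $p\,\mathbb U[Q_{i,1}^2]$ is an average of $N$ independent variables, with mean $\kappa+o(1)$. By the von Bahr–Esseen inequality and (5.4), its centered absolute moment of order $q/2$ is $O((Np)^{1-q/2})$. Hence $\widehat\kappa\to\kappa$ in probability, which completes (ii).

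Under the conditions of (iii), Lemma 5.3 gives $kh^d\Sigma_n^2\to\sigma_1^2/\{|B|f_X(x_0)\}$ in probability. Since $\sigma_1^2=\kappa-1+\gamma^2$, (iii) follows. ∎

### 5.4 Proof of Theorem 2.3

Put $\epsilon:=n^{-r}$ and $p:=\epsilon^{1/\rho}$, so that $k=\epsilon^{-(1/r-1/\rho)}$.

*Proof of (i).* Take $h:=(\epsilon/L)^{1/\eta}$, so that $\omega_n=2\epsilon$.

If $s>s_*$, take $b:=(L/k)^{1/d}$. Then $k=\epsilon^{-2-d/\eta}$ and $(2s/d)(2+d/\eta)>1$. Hence $b^{2s}L^2=o(\epsilon)$, $b/h\to0$ and $v_n\asymp\epsilon L^{d/(2\eta)}$.

If $s\le s_*$, take $b:=(\epsilon/L^2)^{1/(2s)}$. Then $b^{2s}L^2=\epsilon$, and $b/h\to0$ because $2s<\eta$. Also $kb^d\le1$, so
$$v_n\asymp(k^2h^db^d)^{-1/2}=\epsilon L^{d/(2\eta)+d/(2s)}.$$

In both cases $b\le(L/k)^{1/d}$, so we can choose a multiple $g$ of $b$ with $g\sim k^{-1/(2s+d)}$. Since $k\ge\epsilon^{-1-d/(4s)}$,
$$\delta_n^4\le CL^4k^{-4s/(2s+d)}\le CL^4\epsilon^{(4s+d)/(2s+d)}=o(\epsilon).$$
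Thus $\mathcal B_n=O(\epsilon)=o(v_n)$. Theorem 2.2(i) and (2.5) now give (i).

*Proof of (ii).* We construct two hypotheses in $\mathcal P$, the second possibly a mixture. Their values of $\theta_{u_n}(x_0)$ will have a relative difference of order $\epsilon\vee u_n^\rho$, and the two distributions of the sample will be within total variation distance $1/2$. For small $c$, the events on which $\widetilde\theta$ is accurate under the two hypotheses are then disjoint. The two error probabilities add up to at least $1/2$, which gives (ii). Throughout, $X$ is uniform on $\Omega$, $\gamma=1/4$ and $\lambda=3/4$.

*A one-parameter family.* Let $V$ be uniform on $(0,1)$. Let $E$ be independent of $V$, with density $\varphi(z)\propto1/\cosh(5z)$, and put $A_0:=\mathbb Ee^E/\lambda$. Fix a smooth function $\chi$ on $[0,\infty)$ with $\mathbb 1_{[0,1]}\le\chi\le\mathbb 1_{[0,2]}$. For small $|t|$ and large $n$,
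$$H_t(w):=w\{1+t\chi(w/p)\}$$
is an increasing bijection of $[0,1]$. Let $G_t$ be the distribution of
$$Y^{(1)}=V^{-\gamma}e^E,\qquad Y^{(2)}=1/W,\qquad\text{where }W:=H_t^{-1}(V).$$
Under $G_t$, the survival function of $Y^{(2)}$ is $H_t(1/y)$ for $y\ge1$, and its value at $Y^{(2)}$ is $V$. Hence $\theta_u=A_0u^{-\gamma}$ for every $t$, and the moment condition in ($\mathcal M$) holds.

The density of $(W,\ln Y^{(1)})$ is $f_t(w,z)=H_t'(w)\varphi(z+\gamma\ln H_t(w))$. The first two derivatives of $\ln\varphi$ are bounded. Therefore the first two derivatives of $f_t/f_0$ in $t$ are bounded, uniformly in $w,z,n$ and small $t$. Moreover $f_t=f_0$ for $w\ge2p$.

Let $\Theta$ be uniform on $[0,2\pi]$, and let $\overline G_a$ have density $\bar f_a:=\mathbb Ef_{a\cos\Theta}$. Since $\mathbb E\cos\Theta=0$, for $|t|\le a$ we have
$$|\bar f_a/f_0-1|\le Ca^2\mathbb 1_{\{w\le2p\}},\qquad|f_t/\bar f_a-1|\le Ca\mathbb 1_{\{w\le2p\}}.\tag{5.8}$$
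Under $\overline G_a$ the variable $W$ is uniform, so $Y^{(2)}$ is standard Pareto, and
$$\theta_u=\frac{A_0}u\,\mathbb EH_{a\cos\Theta}(u)^\lambda=A_0u^{-\gamma}\phi(a\chi(u/p)),\qquad\phi(z):=\mathbb E(1+z\cos\Theta)^\lambda.\tag{5.9}$$
Near zero, $\phi(z)=1-\lambda\gamma z^2/4+O(z^4)$ and $\phi'(z)=O(|z|)$. The moment condition still holds, because $H_t(u)\le2u$.

*The first hypothesis.* Put $h:=\epsilon^{1/\eta}$ and $a(x):=a_0\sqrt\epsilon\,(1-\|x-x_0\|/h)_+$, where $a_0\in(0,1]$ is a small constant. Let $\overline P$ have conditional distribution $\overline G_{a(x)}$ given $X=x$. With $A(x):=A_0\phi(a(x))$,
$$|\ln A(x)-\ln A(z)|\le C\epsilon\min\{1,\|x-z\|/h\}\le C\|x-z\|^\eta.$$
By (5.9), the remainder in ($\mathcal M$) vanishes for $u\le p$, and it is at most $C\epsilon\le Cu^\rho$ for $u>p$. Hence $\overline P\in\mathcal P$ for large $M$. For $u\le p$, its value of $\theta_u(x_0)$ is at most $(1-ca_0^2\epsilon)A_0u^{-\gamma}$.

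*Case 1: $u_n\le p$ and $s\ge s_*$.* Let $P_0\in\mathcal P$ have conditional distribution $G_0$ for all $x$. By (5.8),
$$n\chi^2(\overline P,P_0)\le Ca_0^4\,n\epsilon^2ph^d=Ca_0^4.$$
For small $a_0$, the product measures $\overline P^{\,n}$ and $P_0^n$ are as close as required.

*Case 2: $u_n\le p$ and $s<s_*$.* Put $b:=\epsilon^{1/(2s)}\le h$. Let $\psi$ be a Lipschitz function that equals one on $[0,1]^d$ and vanishes outside $(-1,2)^d$. For independent variables $\Theta_j$, $j\in\mathbb Z^d$, uniform on $[0,2\pi]$, define
$$\Theta(x):=\sum_j\Theta_j\psi(x/b-j),\qquad t(x):=a(x)\cos\Theta(x).$$
Let $P_\Theta$ have conditional distribution $G_{t(x)}$ given $X=x$. For every realization,
$$|\ln H_{t(x)}(w)-\ln H_{t(z)}(w)|\le C|t(x)-t(z)|\le C\sqrt\epsilon\min\{1,\|x-z\|/b\}\le C\|x-z\|^s.$$
Thus $P_\Theta\in\mathcal P$, and $\theta_u(x_0)=A_0u^{-\gamma}$ under $P_\Theta$.

On the cube $\Pi_j:=b(j+[0,1)^d)$, the phase $\Theta(x)$ is $\Theta_j$ plus an independent variable. It is therefore uniform modulo $2\pi$. Consequently $\mathcal L_\Theta:=dP_\Theta/d\overline P$ satisfies $\mathbb E_\Theta\mathcal L_\Theta=1$ pointwise. For an independent copy $\Theta'$ of $\Theta$, put
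$$\Xi_j:=\int_{\{X\in\Pi_j\}}(\mathcal L_\Theta-1)(\mathcal L_{\Theta'}-1)\,d\overline P.$$
These variables are centered. By (5.8), $|\Xi_j|\le Ca_0^2\epsilon pb^d$, and at most $C(h/b)^d$ of them are not identically zero. Each $\Xi_j$ depends only on phases with indices in $j+\{-1,0,1\}^d$. Those whose indices lie in one residue class modulo $3$ are therefore independent.

We apply Hölder's inequality over the $3^d$ classes, and then Hoeffding's lemma:
$$1+\chi^2\big(\mathbb E_\Theta P_\Theta^n,\overline P^{\,n}\big)=\mathbb E\Big(1+\sum_j\Xi_j\Big)^n\le\mathbb Ee^{n\sum_j\Xi_j}\le\exp\big(Ca_0^4\epsilon^2k^2h^db^d\big)=e^{Ca_0^4}.$$
The last equality holds because $k=\epsilon^{-1-d/(2\eta)-d/(4s)}$. A small $a_0$ again suffices.

*Case 3: $u_n>p$.* Modify $P_0$ by multiplying $Y^{(1)}$ by $1+V^\rho$ when $\|X-x_0\|\le n^{-2}$. On this ball, $\theta_u(x)$ is multiplied by $1+\lambda u^\rho/(\lambda+\rho)$, so the modified distribution belongs to $\mathcal P$. The two distributions of the sample are within total variation distance $O(n^{1-2d})$. The relative separation is of order $u_n^\rho\ge\epsilon$. ∎

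### 5.5 Proofs of the auxiliary results

**Proof of Lemma 5.1**

Choose $x_1\in\Omega_n$ with $u_1:=\overline F_2(y|x_1)\le\bar u$, and put $\iota:=Ma_n^s$. For large $n$ we have $u_1\le u_0$ and $\iota\le1/2$. Assumption ($\mathcal T$) gives
$$u_1^{1+\iota}\le\overline F_2(y|x)\le u_1^{1-\iota},\qquad x\in\Omega_n.$$
Integration yields $p/2\le u_1^{1/2}$, so $|\ln u_1|\le CL$. Hence $\overline F_2(y|x)=u_1\{1+O(a_n^sL)\}$ on $\Omega_n$, and the same holds for $\bar u$. This is the first claim. Since now $\overline F_2(y|x)\asymp p$ on $\Omega_n$, another application of ($\mathcal T$) gives the second. ∎

**Proof of Lemma 5.2**

As $\delta_n\to0$, we have $g\to0$ and $kg^d/L^2\to\infty$. For large $n$, the $g$-cubes that meet $B(x_0,h)$ lie in $\Omega$, and there are $O(n)$ of them. By Chernoff's bound, with probability tending to one each contains $n'\ge cng^d/L$ pilot covariates.

Fix such a cube $\Pi$, and condition on which pilot covariates fall in it. The corresponding values of $Y^{(2)}$ are i.i.d. with the continuous survival function $\overline F_\Pi(y):=\mathbb E[\overline F_2(y|X)\mid X\in\Pi]$. Thus $\overline F_\Pi(\widehat y_l)$ is the $\lceil n'p_l\rceil$-th smallest of $n'$ independent uniform variables. Chernoff's bound gives, outside an event of probability $O(n^{-2})$,
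$$|\overline F_\Pi(\widehat y_l)/p_l-1|\le C\sqrt{L/(n'p)}\le CL(kg^d)^{-1/2}.$$
Take a union bound over the cubes and apply Lemma 5.1 on each of them. Every $b$-cube lies in one $g$-cube, on which $\widehat y_l$ is constant, so both claims follow. ∎

**Proof of Lemma 5.3**

We have $J=\min\{(h/b)^d,n^2h^db^d\}\to\infty$. The number of $b$-cubes contained in $B(x_0,h)$ is asymptotic to $|B|(h/b)^d$. The number $m$ of non-pilot covariates in one of them is binomial, with mean of exact order $\mu$. For $t\in[-1,2]$,
$$\mathbb E\,m^t\mathbb 1_{\{m\ge2\}}\le C(\mu\wedge1)^2\bar\mu^t.\tag{5.10}$$
For $\mu\le1$, this follows from $m^2\mathbb 1_{\{m\ge2\}}\le2m(m-1)$. For $\mu>1$, it follows from Jensen's inequality, $\mathbb Em^2\le C\mu^2$ and $\mathbb E(m+1)^{-1}\le C/\mu$. Markov's inequality now gives the bound on $\sum_I|I|^t$.

The binomial probabilities also give $\mathbb P(m\ge2)\ge c(\mu\wedge1)^2$ and $\mathbb E\,m\mathbb 1_{\{m\ge2\}}\ge c\mu(\mu\wedge1)$. Hence $\mathbb E|\mathcal I|\asymp J$ and $\mathbb EN\asymp J\bar\mu$.

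Nondecreasing functions of distinct multinomial counts have nonpositive covariance (Joag-Dev and Proschan 1983). By (5.10), $\operatorname{Var}|\mathcal I|\le CJ$ and $\operatorname{Var}N\le CJ\bar\mu^2$. Both variables are therefore equivalent to their means in probability. Also $|\mathcal I|\le D\le2|\mathcal I|$. Thus, with probability tending to one,
$$\frac D{(Np)^2}\asymp\frac1{J\bar\mu^2p^2}=\frac1{k^2h^db^d},\qquad\frac1{Np}\asymp\frac1{kh^d}+\frac p{k^2h^db^d}.$$
Finally, if $\mu\to\infty$, then $\mathbb E\,m\mathbb 1_{\{m\ge2\}}\sim\mathbb Em$ uniformly over the cubes. Continuity of $f_X$ at $x_0$ then gives $\mathbb EN\sim nh^d|B|f_X(x_0)$. ∎
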